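\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title{\textbf{The Optimal Trade-off between Score Approximation and Distribution Approximation in Score-Based Diffusion Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Truong proved that a score-based diffusion model admits a neural score with error below $\eps$ whose output is within Kullback--Leibler (KL) divergence $\delta+O(\eps)$ of the data. Here $\delta$ is the divergence between the terminal law of the forward process and the prior, a term described there as irreducible. We determine the best possible bound of this kind in every dimension, keeping the network class, prior, horizon and noise schedule unchanged. With the score error in its likelihood weighting, the optimal bound in dimension $d\ge2$ is an explicit function $\Psi(\eps,\delta)\le(\sqrt\delta-\eps)_+^2$. It is finite even for $\delta=\infty$, and it vanishes for $\eps\ge\min\{1/e,\sqrt{\delta/2}\}$. Thus a score error of $1/e$ suffices to cancel any prior mismatch, and the constant $1/e$ is sharp. In dimension one the optimal bound is $\delta$, however large $\eps$ is. We need neither a Lipschitz score nor Novikov's condition. The proof collects misplaced probability mass in small balls and carries it along thin tubes that the score error barely sees.
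\end{abstract}

\tableofcontents

\newpage

\section{Introduction}

A score-based diffusion model adds noise to a data distribution $\mu$, producing densities $p_t$ for $0<t\le T$, and generates samples by running this process backwards. The backward dynamics involve the \emph{score}
\[
s(x,t)=\nabla_x\log p_t(x).
\]
The sampler replaces $s$ by a neural network $s_\theta$ and replaces $p_T$ by a prior $\pi$. These two substitutions are measured by
\begin{equation}\label{eq:errors}
\cE(\theta)=\frac12\int_0^Tg^2(t)\,\E_{p_t}\|s_\theta(X_t,t)-s(X_t,t)\|^2\,dt,
\qquad
\delta=\KL(p_T\|\pi),
\end{equation}
where $g$ is the noise schedule. The generated law $\mu_\theta$ obeys the standard estimate \cite{SongML}
\begin{equation}\label{eq:standard}
\KL(\mu\|\mu_\theta)\le\delta+\cE(\theta).
\end{equation}
Truong \cite[Theorem~1]{Truong} combined \eqref{eq:standard} with Hornik's theorem. Assuming a Lipschitz score and Novikov's condition, he obtained for each $\eps>0$ a network with squared $L^2$ score error below $\eps$ and
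\[
\KL(\mu\|\mu_\theta)<\delta+\tfrac12g_{\max}^2\eps .
\]

In this bound the two errors add. But in an existence theorem the network can be chosen so that its score error works against the mismatch. We ask how much of the mismatch can be cancelled with a given score error, and we answer the question exactly in the worst case.

The argument has two steps. First, we show that in dimension $d\ge2$ the sampler can, in an arbitrarily short time near noise level $t$, change its current density $q$ into an approximation of any other density $\nu$. The score error spent is asymptotically at most
\[
\int p_t\,\log^+\frac q\nu .
\]
This price depends on how much mass is removed, but not on how far it travels.

Second, we optimize over $\nu$ and show that the worst case is a two-point problem. Write
\[
\kl(\alpha\|\beta)=\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta},
\]
and for $\eps>0$ and $\delta\in[0,\infty]$ define
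\begin{equation}\label{eq:Psi}
\Psi(\eps,\delta)=\sup\Bigl\{\kl\bigl(\alpha\,\big\|\max\{\alpha,\beta e^{-\eps/\alpha}\}\bigr):\
0<\alpha<1,\ \alpha\le\beta\le1,\ \kl(\alpha\|\beta)\le\delta\Bigr\}.
\end{equation}
Our main result is that, for $d\ge2$ and all $\eps,\eta>0$, some network satisfies
\[
\cE(\theta)<\eps
\qquad\text{and}\qquad
\KL(\mu\|\mu_\theta)<\Psi(\eps,\delta)+\eta .
\]
We have $\Psi(\eps,\delta)\le(\sqrt\delta-\eps)_+^2$, and $\Psi(\eps,\delta)=0$ for every $\delta$ once $\eps\ge1/e$. No smaller function of $(\eps,\delta)$ can replace $\Psi$. For $d=1$ the corresponding optimal function is $\delta$.

Section~2 reviews earlier work, and Sections~3 and~4 give the model and the hypotheses. Section~5 reduces the construction of networks to the construction of Lipschitz drifts. Section~6 carries out the two steps above. Section~7 proves the main theorem and its optimality, and Section~8 lists questions that remain open.

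\section{Related Work}

\paragraph{Score-Based Diffusion Models and Time Reversal.}
We use the continuous-time formulation of Song et al.~\cite{Song2021}. The reverse-time equation goes back to Anderson \cite{Anderson}. We rely on the version of Millet, Nualart and Sanz \cite{MNS}, which requires only local integrability of $\nabla p_t$.

\paragraph{Error Bounds for a Given Score.}
Inequality \eqref{eq:standard} is due to Song, Durkan, Murray and Ermon \cite{SongML}. It is known that such estimates need neither Novikov's condition \cite{ChenChewi} nor a Lipschitz score \cite{ChenLeeLu,Conforti}, and we claim no novelty for dropping these hypotheses. Dupuis et al.~\cite{Dupuis} multiply $\delta$ by a contraction factor and down-weight the score error, under log-Sobolev or one-sided Lipschitz hypotheses on the learned model. Khelifa, Turner and Venkataramanan \cite{Khelifa} replace the score error by its gradient part. In these bounds the score error never offsets the initialization error.

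\paragraph{Distribution Approximation in Diffusion Models.}
The closest work is \cite{Truong}, whose model and network class we keep. Ishtiaque et al.~\cite{Ishtiaque} prove a discrete-time universality theorem, also up to a terminal mismatch. Approximation and estimation rates for structured data are given in \cite{ChenHuang,Oko}.

\paragraph{Removing the Mismatch.}
The mismatch can be avoided if the drift need not approximate the score. Schr\"odinger bridges do this \cite{DeBortoli}. So do the neural F\"ollmer drifts of Tzen and Raginsky \cite{TzenRaginsky} and the controllability results of Elamvazhuthi, Oymak and Pasqualetti \cite{EOP}, for regular densities that are bounded below. These results impose no constraint on $\cE(\theta)$. Pedrotti, Maas and Mondelli \cite{Pedrotti} correct the initialization by adding a Langevin stage to the sampler.

\paragraph{Our Contribution.}
We keep both requirements of Truong's theorem, a small score error and a small divergence, and find the optimal relation between them. Several classical ideas enter the proof: Doob's $h$-transform, F\"ollmer's entropy formula \cite{Follmer}, clipping of a likelihood ratio as in Huber's robust tests \cite{Huber}, and the path-switching argument of Karlin and McGregor \cite{KarlinMcGregor}. Our use of many small balls to imitate killing was suggested by the ``crushed ice'' problem \cite{RauchTaylor}. To our knowledge, the relocation result of Section~6, the function $\Psi$ with its threshold $1/e$, and the difference between $d=1$ and $d\ge2$ are new.

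\section{Background}

Logarithms are natural. We identify a density with its measure, write $\gamma_v$ for $\mathcal N(0,vI_d)$, and put $\gamma=\gamma_1$.

\subsection{Forward Diffusion Process}

The forward process solves
\[
dX_t=f(X_t,t)\,dt+g(t)\,dW_t,\qquad X_0\sim\mu,\qquad t\in[0,T],
\]
in $\R^d$. Its law at time $t$ is $p_t$, so $p_0=\mu$. The extreme values of $g$ are $g_{\min}$ and $g_{\max}$, and $\|\cdot\|_{L^2}$ is the norm of $L^2(p_t(x)\,dx\,dt)$.

\subsection{Reverse-Time Diffusion}

We use the sampler's clock $r=T-t$ and put $G(r)=g(T-r)$. A drift $b(x,r)$ is \emph{admissible} if it is measurable, Lipschitz in $x$ uniformly in $r$, and $\sup_r\|b(0,r)\|<\infty$. The equation
\begin{equation}\label{eq:sde}
dY_r=b(Y_r,r)\,dr+G(r)\,dB_r
\end{equation}
then has a unique strong solution for every initial law.

As in \cite{Truong}, a \emph{network} is a finite sum
\[
s_\theta(x,t)=\sum_{i=1}^Na_i\,\sigma(u_i^\top x+c_it+c_i'),
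\qquad a_i,u_i\in\R^d,\quad c_i,c_i'\in\R .
\]
The true and the learned reverse drifts are
\[
b^*(x,r)=-f(x,T-r)+G^2(r)\,s(x,T-r),
\qquad
b_\theta(x,r)=-f(x,T-r)+G^2(r)\,s_\theta(x,T-r).
\]
The sampler solves \eqref{eq:sde} with $b=b_\theta$ and $Y_0\sim\pi$. We denote its path law by $Q_\theta$ and the law of $Y_T$ by $\mu_\theta$. We write $Q'_\theta$ for the path law of the same equation started from $p_T$.

Let $P$ be the law of $(X_{T-r})_{0\le r\le T}$, with marginals $P_r=p_{T-r}$. The \emph{cost} of a drift $b$ on a time interval $I$ is
\[
\cE_I(b)=\frac12\int_IG^{-2}(r)\,\E_P\|b(Y_r,r)-b^*(Y_r,r)\|^2\,dr .
\]
In particular $\cE(\theta)=\cE_{[0,T]}(b_\theta)$.

\subsection{Problem Formulation}

We study the best accuracy that is compatible with a given score error:
\[
D(\eps)=\inf\bigl\{\KL(\mu\|\mu_\theta):\ \cE(\theta)<\eps\bigr\}.
\]
The infimum runs over networks of all widths, with $\mu,\pi,f,g,T$ fixed. We also need the output of the exact reverse dynamics started from the prior, and its error:
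\[
\mu_*=\int\mathbb P(X_0\in\cdot\mid X_T=y)\,\pi(dy),
\qquad
\delta_*=\KL(\mu\|\mu_*).
\]
Data processing gives $\delta_*\le\delta$.

\section{Assumptions}

The following two assumptions are in force from now on.

\begin{assumption}[Model]\label{ass:model}
The drift $f$ is admissible, $g$ is continuous and positive on $[0,T]$, and $\pi$ has a density. The activation $\sigma$ is Lipschitz and not affine.
\end{assumption}

Softplus, ReLU and tanh all qualify, and every $b_\theta$ is admissible. Hornik's theorem \cite[Theorem~1]{Hornik} says that one-hidden-layer networks with a bounded nonconstant activation are dense in $L^2(m)$ for every finite Borel measure $m$ on a Euclidean space. For some $a$, the function $\sigma(\cdot+a)-\sigma$ is bounded and nonconstant. Hence every vector field in $L^2(m)$ is an $L^2(m)$ limit of our networks.

\begin{assumption}[Data]\label{ass:data}
The law $\mu$ has a finite second moment. For almost every $t$ we have $\nabla p_t=s(\cdot,t)\,p_t$ in the sense of distributions, and $\|s\|_{L^2}<\infty$.
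\end{assumption}

Square integrability of $s$ is also assumed in \cite{Truong}. The moment condition is automatic if $\pi$ is Gaussian and $\delta<\infty$. In that case the entropy inequality gives $\E\|X_T\|^2<\infty$, and Gr\"onwall's inequality, run backwards along each path, gives $\E\|X_0\|^2<\infty$.

By \cite[Theorem~2.3]{MNS}, the time-reversal formula holds for Lipschitz coefficients whenever $X_t$ has a density for $t>0$ and $\nabla p_t$ is locally integrable on $\R^d\times(0,T]$. These conditions follow from Lemma~\ref{lem:density} below and Assumption~\ref{ass:data}. Therefore, under $P$, the coordinate process solves \eqref{eq:sde} with drift $b^*$. Moreover $\cE_{[0,T]}(b)<\infty$ for every admissible $b$. In particular,
\begin{equation}\label{eq:short}
\cE_I(0)\to0\qquad\text{as }|I|\to0 .
\end{equation}

\begin{example}[Variance-Preserving Diffusion Models]\label{ex:OU}
For $f(x,t)=-x$ and $g=\sqrt2$, de Bruijn's identity gives
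\[
\int_0^T\E\|s(X_t,t)+X_t\|^2\,dt\le\KL(\mu\|\gamma).
\]
So Assumption~\ref{ass:data} holds whenever $\KL(\mu\|\gamma)<\infty$, even if the density of $\mu$ is discontinuous.
\end{example}

\begin{example}[Variance-Exploding Diffusion Models]
For $f=0$, the quantity $\frac12\int_0^Tg^2\,\E\|s\|^2dt$ is the increase of differential entropy from $\mu$ to $p_T$. So Assumption~\ref{ass:data} again holds whenever $\KL(\mu\|\gamma)<\infty$.
\end{example}

\section{Lipschitz Drifts to Score Networks}

We begin with two standard facts. The first applies to the forward process as well as to the sampler.

\begin{lemma}\label{lem:density}
Let $Y$ solve \eqref{eq:sde} on $[0,T]$ with an admissible drift and any initial law. For $r>0$, the variable $Y_r$ has a density that is positive almost everywhere. For each $r'>0$ these densities are bounded uniformly in $r\in[r',T]$.
\end{lemma}

\begin{proof}
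Let $\Lambda$ be the Lipschitz constant of the drift, and fix $h\in(0,r']$ with $e^{\Lambda h}\le3/2$. Put $\xi=\int_{r-h}^rG\,dB$. Its law is $\gamma_v$ with $v\ge g_{\min}^2h$. For $t\in[r-h,r]$ write
\[
\int_{r-h}^tG\,dB=a(t)\,\xi+M_t,\qquad a(t)=\frac1v\int_{r-h}^tG^2\in[0,1].
\]
Then $\xi$ is independent of $(Y_{r-h},M)$. Given this pair, $Y_r=\xi+F(\xi)$, where Gr\"onwall's inequality bounds the Lipschitz constant of $F$ by $e^{\Lambda h}-1\le1/2$. The map $\xi\mapsto\xi+F(\xi)$ is thus a bi-Lipschitz bijection with a $2$-Lipschitz inverse. The conditional density of $Y_r$ is therefore positive almost everywhere and at most $2^d\sup\gamma_v$. Averaging finishes the proof.
\end{proof}

\begin{lemma}[F\"ollmer's Entropy Formula]\label{lem:entropy}
Let $Q$ be the path law of \eqref{eq:sde} on a compact interval, with admissible drift $b$ and initial law $q$. Let $R$ be the law of a process with initial law $R_0$ satisfying
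\[
dY_r=\bigl(b(Y_r,r)+G(r)u_r\bigr)dr+G(r)\,dB_r,
\]
where $u$ is progressively measurable and $\E\int\|u_r\|^2dr<\infty$. Then
\[
\KL(R\|Q)\le\KL(R_0\|q)+\frac12\,\E\int\|u_r\|^2\,dr .
\]
Conversely, every $R$ with $\KL(R\|Q)<\infty$ has such a representation for which equality holds.
\end{lemma}

This is the theorem of \cite{Follmer}; see \cite[Proposition~1 and Theorem~2]{Lehec}, and \cite{Leonard} for general initial laws. To pass from Wiener measure to $Q$, change time so that $G=1$. The solution map $(Y_0,B)\mapsto Y$ is then a non-anticipating homeomorphism of path space. Taking $R=P$ gives
\begin{equation}\label{eq:path}
\KL(P\|Q'_\theta)\le\cE(\theta).
\end{equation}

\begin{proposition}[Realization by a Network]\label{prop:network}
Let $0<r_1<T$ and let $b$ be admissible on $[0,r_1]$. Let $q$ be the law at time $r_1$ of \eqref{eq:sde} started from $\pi$. If $\cE_{[0,r_1]}(b)<\eps$, then
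\[
\boxed{D(\eps)\le\KL(P_{r_1}\|q).}
\]
\end{proposition}

\begin{remark}
Our drifts will act on sets that $P$ rarely visits. Approximation in $L^2(p_t\,dx\,dt)$ alone could destroy their effect, so we approximate with respect to a larger measure.
\end{remark}

\begin{proof}
Assume that the right side is finite. Let $Q$ be the path law on $[0,r_1]$ with drift $b$ and initial law $\pi$, and define
\[
dR=\frac{dP_{r_1}}{dq}(Y_{r_1})\,dQ .
\]
Then $R_{r_1}=P_{r_1}$ and $\KL(R\|Q)=\KL(P_{r_1}\|q)$. Let $u$ be given by the converse part of Lemma~\ref{lem:entropy}. Gr\"onwall's inequality, run backwards from $r_1$, gives
\[
\sup_{r\le r_1}\|Y_r\|\le C\Bigl(1+\|Y_{r_1}\|+\int_0^{r_1}\|u_r\|\,dr+\sup_{r\le r_1}\Bigl\|\int_0^rG\,dB\Bigr\|\Bigr).
\]
The right side is square integrable under $R$. So the finite measure
\[
m(dx,dr)=P_r(dx)\,dr+\mathbf 1_{\{r\le r_1\}}R_r(dx)\,dr
\]
on $\R^d\times[0,T]$ has a finite second moment.

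Define $S(x,r)=G^{-2}(r)\bigl(b(x,r)+f(x,T-r)\bigr)$ for $r\le r_1$, and $S(x,r)=s(x,T-r)$ for $r>r_1$. Then $S\in L^2(m)$. Choose networks with $s_{\theta_n}(x,T-r)\to S(x,r)$ in $L^2(m)$. It follows that
\[
\cE(\theta_n)\to\cE_{[0,r_1]}(b)<\eps,
\qquad
\cE_{[r_1,T]}(b_{\theta_n})\to0 .
\]
Let $q_n$ be the marginal of $Q_{\theta_n}$ at time $r_1$. Data processing and Lemma~\ref{lem:entropy} on $[0,r_1]$ give
\[
\KL(P_{r_1}\|q_n)\le\KL(R_0\|\pi)+\frac12\,\E_R\int_0^{r_1}\Bigl\|u_r+\frac{(b-b_{\theta_n})(Y_r,r)}{G(r)}\Bigr\|^2dr ,
\]
and the right side tends to $\KL(R\|Q)=\KL(P_{r_1}\|q)$. The same two tools on $[r_1,T]$ give
\[
\KL(\mu\|\mu_{\theta_n})\le\KL(P_{r_1}\|q_n)+\cE_{[r_1,T]}(b_{\theta_n}).
\]
Let $n\to\infty$.
\end{proof}

The next result describes what happens when almost no score error is allowed.

\begin{proposition}[Vanishing Score Error]\label{prop:floor}
Suppose that $\delta<\infty$. Let $\cE(\theta_n)\to0$ and $t_n\to0$ with $t_n\ge0$. Let $q_n$ be the marginal of $Q_{\theta_n}$ at time $T-t_n$. Then
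\[
\boxed{\KL(p_{t_n}\|q_n)\to\delta_* .}
\]
Consequently, in every dimension, $D(\eps)\le\delta_*$ for all $\eps>0$, and $D(\eps)\to\delta_*$ as $\eps\to0$.
\end{proposition}

\begin{proof}
Expectations are under $P$, and we write $X_t=Y_{T-t}$. By Lemma~\ref{lem:density}, $Z=(\pi/p_T)(X_T)$ has mean one and $dQ_{\theta_n}=Z\,dQ'_{\theta_n}$. Since $\delta<\infty$, $\log Z$ is integrable.

Put $L_n=\log(dP/dQ'_{\theta_n})$. By \eqref{eq:path}, $\E L_n\to0$. Also $\E(-L_n)_+\le\E(e^{-L_n}-1)_+$, which is at most the total variation distance between $P$ and $Q'_{\theta_n}$. Pinsker's inequality now gives $L_n\to0$ in $L^1$.

Let $Z_n=Ze^{-L_n}$. Then $Q_{\theta_n}\ge Z_nP$ as measures, and $\log Z_n\to\log Z$ in $L^1$. Since $\E Z_n\le1=\E Z$, Scheff\'e's lemma gives $Z_n\to Z$ in $L^1$.

Set $V_n=\E[Z_n\mid X_{t_n}]$ and $V=\E[Z\mid X_0]=(d\mu_*/d\mu)(X_0)$. By the Markov property, $\E[Z\mid X_t]$ is a martingale in the augmented filtration of $(X_0,W)$, which is right-continuous. Hence $V_n\to V$ in $L^1$. Regarding $V_n$ as a function of $X_{t_n}$, we have $q_n\ge V_n\,p_{t_n}$, and so
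\[
\KL(p_{t_n}\|q_n)\le\E[-\log V_n].
\]
By Jensen's inequality, $-\log V_n\le\E[\,|\log Z_n|\mid X_{t_n}]$, and these upper bounds are uniformly integrable. Therefore the limit superior is at most $\E[-\log V]=\delta_*$.

The measures $V_n\,p_{t_n}$ converge weakly to the probability measure $\mu_*$, so $q_n\to\mu_*$ weakly. Also $p_{t_n}\to\mu$ weakly. Joint lower semicontinuity of $\KL$ gives the matching lower bound.

For the last assertion, take $t_n=0$ and recall that Hornik's theorem provides networks with $\cE(\theta_n)\to0$.
\end{proof}

\section{Score Error to Relocation of Mass}

We now show how a score error can be used to move mass, and then decide which mass to move. We use the convention $q/\nu=0$ where $q=0$.

\begin{proposition}[Relocation]\label{prop:move}
Let $d\ge2$, $r_0\in[0,T)$ and $p=P_{r_0}$. Let $q$ and $\nu$ be probability densities with $\int p\log^+(q/\nu)<\infty$. There are $\tau_n\to0$ and admissible drifts $b_n$ on $I_n=[r_0,r_0+\tau_n]$ with the following property. If $\nu_n$ is the terminal law of \eqref{eq:sde} on $I_n$ with drift $b_n$ and initial law $q$, then
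\[
\boxed{\nu_n\to\nu\ \text{ weakly},\qquad
\limsup_{n\to\infty}\cE_{I_n}(b_n)\le\int p\,\log^+\frac q\nu .}
\]
\end{proposition}

\begin{remark}
A particle near $x$ is left alone with probability close to $k(x)=\min\{1,\nu(x)/q(x)\}$. Otherwise it is drawn into one of many tiny balls, and this stage accounts for the whole cost. The balls are then moved to their destinations. For $d\ge2$ they sweep out a negligible volume, and moving them is asymptotically free.
\end{remark}

\begin{proof}
\emph{Step 1: reduction.}
Put $k=\exp(-\log^+(q/\nu))$. Then $kq\le\nu$, so
\begin{equation}\label{eq:target}
\nu=kq+\Bigl(\int(1-k)q\Bigr)\zeta
\end{equation}
for some probability measure $\zeta$. The claimed cost is $-\int p\log k$.

Approximate $-\log k$ by nonnegative functions in $C_c^\infty$, both in $L^1(p)$ and $p$-almost everywhere. Since $p>0$ almost everywhere, the corresponding measures \eqref{eq:target}, with $\zeta$ fixed, converge in total variation. By a diagonal argument, we may assume that $0\le-\log k\in C_c^\infty$ and that $\nu$ is defined by \eqref{eq:target}.

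The construction has three parameters: a duration $\tau<(T-r_0)/2$, a mesh $\ell<1$ and a radius $\rho<\ell/2$. We shall let $\rho\to0$ first, then $\ell\to0$, and finally $\tau\to0$. Constants in $O(\ell)$ may depend on $\tau$ but not on $\ell$ or $\rho$. Write $r'=r_0+\tau$.

\medskip\noindent\emph{Step 2: capture.}
Partition $\R^d$ into cubes of side $\ell$. Let $z_1,\dots,z_J$ be the centres of the cubes that meet the support of $1-k$. Let $m_j\le\ell^d$ be the integral of $1-k$ over the $j$th cube, and let $\phi_j$ be a smooth probability density supported in the ball $B(z_j,\rho)$. Define
\[
H=k+\sum_{j=1}^Jm_j\phi_j,
\qquad
h(\cdot,r)=H*\gamma_{v(r)},
\qquad
v(r)=\int_r^{r'}G^2 ,
\]
and abbreviate $v=v(r_0)$. The function $h$ is at least $\min k>0$, and it is bounded together with its spatial derivatives of each order. Hence
\[
b=G^2\,\nabla\log h
\]
is admissible on $[r_0,r']$.

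The function $H-1$ integrates to zero over each cube, and $\int|H-1|\le2\int(1-k)$. Since $\gamma_v$ is Lipschitz, it follows that
\begin{equation}\label{eq:hone}
\sup_y|h(y,r_0)-1|=O(\ell).
\end{equation}

To compute the cost, note that $\varphi=\log h$ satisfies
\[
\partial_r\varphi+\tfrac12G^2\Delta\varphi=-\tfrac12G^2\|\nabla\varphi\|^2 .
\]
It\^o's formula under $P$ therefore gives
\[
\E_P\,\varphi(Y_{r_0},r_0)-\E_P\,\varphi(Y_{r'},r')
=\E_P\int_{r_0}^{r'}\Bigl(\tfrac12G^2\|\nabla\varphi\|^2-b^*\cdot\nabla\varphi\Bigr)dr
=\cE_{[r_0,r']}(b)-\cE_{[r_0,r']}(0).
\]
Using \eqref{eq:hone} and $H\ge k$, we obtain
\begin{equation}\label{eq:capturecost}
\cE_{[r_0,r']}(b)\le-\E_P\log k(Y_{r'})+\cE_{[r_0,r']}(0)+O(\ell).
\end{equation}

The diffusion with drift $b$ is the $h$-transform of the diffusion with drift zero. Started from $q$, it has at time $r'$ the density
\[
H(x)\int\frac{\gamma_v(x-y)}{h(y,r_0)}\,q(y)\,dy .
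\]
Let $q_v=q*\gamma_v$, which is bounded and Lipschitz, and let $M_j=m_j\,q_v(z_j)$. By \eqref{eq:hone}, the density above is within $O(\ell)$ in $L^1$ of
\begin{equation}\label{eq:captured}
kq_v+\sum_{j=1}^JM_j\phi_j .
\end{equation}

\medskip\noindent\emph{Step 3: destinations.}
As $\ell\to0$ we have $\max_jM_j\to0$ and $\sum_jM_j\to\int(1-k)q_v$. Approximate $\zeta$ by finitely supported measures and distribute the weights $M_j$ among their atoms. This yields points $z'_j$, independent of $\rho$, such that
\begin{equation}\label{eq:dest}
\sum_jM_j\,\delta_{z'_j}\to\Bigl(\int(1-k)q_v\Bigr)\zeta\qquad\text{weakly as }\ell\to0 ,
\end{equation}
where $\delta_z$ is the point mass at $z$.

Since $d\ge2$, rays have Lebesgue measure zero. After an arbitrarily small perturbation of the $z_j'$, no difference $z'_i-z'_j$ with $i\ne j$ is a nonpositive multiple of $z_i-z_j$. The moving centres
\[
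c_j(r)=z_j+\frac{r-r'}{\rho}\,(z'_j-z_j),\qquad r\in I=[r',r'+\rho],
\]
then stay apart by a positive distance that does not depend on $\rho$.

\medskip\noindent\emph{Step 4: transport.}
In this step $\tau$ and $\ell$ are fixed and $\rho\to0$. Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ on $B(0,2)$ and supported in $B(0,3)$. On $I$ use the admissible drift
\[
b(x,r)=\sum_{j=1}^J\chi\Bigl(\frac{x-c_j(r)}\rho\Bigr)\Bigl[\frac{z'_j-z_j}\rho-\lambda\bigl(x-c_j(r)\bigr)\Bigr],
\qquad\lambda=\rho^{-7/3}.
\]
For small $\rho$ the summands have disjoint supports, and $\|b\|\le C\rho^{-4/3}$. At each time, $b$ is supported on a set of volume at most $C\rho^d$. The densities $P_r$, $r\in I$, are uniformly bounded by Lemma~\ref{lem:density}. Together with \eqref{eq:short}, this gives
\begin{equation}\label{eq:transportcost}
\cE_I(b)\le C\rho\cdot\rho^{-8/3}\cdot\rho^d+2\,\cE_I(0)=C\rho^{\,d-5/3}+2\,\cE_I(0)\to0 .
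\end{equation}

We next follow the two parts of \eqref{eq:captured}. Let $N_t=\int_{r'}^{r'+t}G\,dB$, and let $[N]$ be its H\"older seminorm of order $9/20$ on $[0,T-r']$. This random variable is finite almost surely and does not depend on $\rho$.

Suppose that $Y_{r'}\in B(z_j,\rho)$. The solution of $dU_t=-\lambda U_t\,dt+dN_t$ with $U_0=Y_{r'}-z_j$ is
\[
U_t=e^{-\lambda t}U_0+e^{-\lambda t}N_t+\int_0^t\lambda e^{-\lambda(t-t')}(N_t-N_{t'})\,dt' .
\]
Hence
\[
\sup_{t\le\rho}\|U_t\|\le\rho+2[N]\lambda^{-9/20}=\rho+2[N]\rho^{21/20}.
\]
With probability tending to one, the right side is below $2\rho$. On that event, uniqueness gives $Y_{r'+t}=c_j(r'+t)+U_t$ for all $t\le\rho$. Thus the measure $M_j\phi_j$ is carried to a measure that converges weakly to $M_j\delta_{z'_j}$.

Now let $\Sigma$ be the union of the segments $[z_j,z'_j]$. It is closed, and it has Lebesgue measure zero because $d\ge2$. The drift vanishes at distance more than $3\rho$ from $\Sigma$. A particle started at a fixed $x\notin\Sigma$ therefore follows $x+N_t$ throughout $I$, with probability tending to one. By dominated convergence, the measure $kq_v$ is carried to a measure that converges weakly to $kq_v$.

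\medskip\noindent\emph{Step 5: conclusion.}
Markov kernels do not increase total variation distance. So the law at time $r'+\rho$ is within $O(\ell)$, in total variation, of a measure that converges weakly as $\rho\to0$ to
\[
kq_v+\sum_jM_j\delta_{z'_j}.
\]
Let $\ell\to0$ and use \eqref{eq:dest}. Then let $\tau\to0$, so that $q_v\to q$ in $L^1$. The limit is \eqref{eq:target}. In the same iterated limit, \eqref{eq:short}, \eqref{eq:capturecost} and \eqref{eq:transportcost} bound the total cost by $-\int p\log k$, since $\log k$ is bounded and continuous. A diagonal sequence has the stated properties.
\end{proof}

\begin{proposition}[Choice of the New Density]\label{prop:clip}
Let $p$ and $q$ be probability densities with $p>0$ almost everywhere and $\KL(p\|q)\le\delta_0\le\infty$. For every $\eps>0$ there is a probability density $\nu$ with
\[
\boxed{\int p\,\log^+\frac q\nu\le\eps,\qquad\KL(p\|\nu)\le\Psi(\eps,\delta_0).}
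\]
\end{proposition}

\begin{proof}
Expectations are under $p$. Put $w=q/p$, so that $\E w=1$. If $\E\log^+w\le\eps$, take $\nu=p$.

Otherwise, continuity gives $c>1$ with $\E\log^+(w/c)=\eps$. The number $m=\E(w-c)_+$ satisfies
\[
0<m<\E(w-1)_+=\E(1-w)_+ .
\]
So there is $a\in(0,1)$ with $\E(a-w)_+=m$. Let $\bar w=\min\{c,\max\{a,w\}\}$ and $\nu=\bar wp$. Then $\nu$ is a probability density and $\int p\log^+(q/\nu)=\eps$. It remains to bound $K=\KL(p\|\nu)=-\E\log\bar w$.

Define
\[
\vartheta=\frac{\bar w-a}{c-a}\in[0,1],\qquad\alpha=\E\vartheta=\frac{1-a}{c-a}\in(0,1),\qquad x=\alpha c .
\]
Then $1-x=(1-\alpha)a$ and $\alpha<x<1$. Convexity of $-\log$ on $[a,c]$ gives
\begin{equation}\label{eq:chord}
K\le-\alpha\log c-(1-\alpha)\log a=\kl(\alpha\|x).
\end{equation}

Observe that $\vartheta=1$ where $w>c$, that $\vartheta=0$ where $w<a$, and that $w=\bar w$ elsewhere. Consequently
\[
\E\Bigl[\vartheta\log\frac w{\bar w}\Bigr]=\eps,\qquad
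\E\Bigl[\vartheta\,\frac w{\bar w}\Bigr]=\alpha+\frac mc,\qquad
\E\Bigl[(1-\vartheta)\frac w{\bar w}\Bigr]=1-\alpha-\frac ma .
\]
The last identity shows that $m\le1-x$. Jensen's inequality under the density $\vartheta p/\alpha$ gives $\eps/\alpha\le\log(1+m/x)$. Thus
\begin{equation}\label{eq:mass}
xe^{\eps/\alpha}\le x+m\le1 .
\end{equation}
Jensen's inequality under the density $(1-\vartheta)p/(1-\alpha)$, followed by \eqref{eq:mass}, gives
\[
\KL(p\|q)=K-\eps-\E\Bigl[(1-\vartheta)\log\frac w{\bar w}\Bigr]
\ge K-\eps+(1-\alpha)\log\frac{1-x}{1-x-m}\ge K+\Delta(x),
\]
where, with the value $+\infty$ allowed,
\[
\Delta(y)=-\eps+(1-\alpha)\log\frac{1-y}{1-ye^{\eps/\alpha}}=\kl(\alpha\|ye^{\eps/\alpha})-\kl(\alpha\|y).
\]
The function $\Delta$ is increasing on $[\alpha,x]$.

By \eqref{eq:chord} there is $y\in[\alpha,x]$ with $\kl(\alpha\|y)=K$. Put $\beta=ye^{\eps/\alpha}$, which lies in $[\alpha,1]$ by \eqref{eq:mass}. Then
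\[
\kl(\alpha\|\beta)=K+\Delta(y)\le K+\Delta(x)\le\delta_0 .
\]
So $(\alpha,\beta)$ is feasible in \eqref{eq:Psi}, and its value there is $K$.
\end{proof}

\begin{lemma}\label{lem:Psi}
The function $\Psi$ is nondecreasing in $\delta$ and upper semicontinuous on $(0,\infty)\times[0,\infty]$. It satisfies
\[
\Psi(\eps,\delta)\le\min\Bigl\{(\sqrt\delta-\eps)_+^2,\ \log\frac1{1-e^{-\eps}}\Bigr\}.
\]
It vanishes if $\eps\ge\min\{1/e,\sqrt{\delta/2}\}$, whereas $\Psi(\eps,\infty)>0$ for $\eps<1/e$.
\end{lemma}

\begin{proof}
Monotonicity is clear. A feasible pair has positive value exactly when $x=\beta e^{-\eps/\alpha}$ exceeds $\alpha$, that is, when
\begin{equation}\label{eq:active}
\eps<\alpha\log(\beta/\alpha).
\end{equation}
The right side is at most $\alpha\log(1/\alpha)\le1/e$, with equality at $(\alpha,\beta)=(1/e,1)$. It is also at most $\beta-\alpha\le\sqrt{\delta/2}$, by Pinsker's inequality. This proves the last sentence of the lemma.

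For $\eps$ bounded away from zero, \eqref{eq:active} confines $\alpha$ to a compact subset of $(0,1)$. There the objective in \eqref{eq:Psi} is jointly continuous and the constraint is closed. Upper semicontinuity follows by compactness.

Finally, take a feasible pair satisfying \eqref{eq:active}. Since $\alpha<x\le e^{-\eps}$, we have $\kl(\alpha\|x)\le-\log(1-e^{-\eps})$. Also $\beta-x=x(e^{\eps/\alpha}-1)\ge\eps$. For $y\in(\alpha,1)$, the chi-square bound $\kl(\alpha\|y)\le(y-\alpha)^2/(y(1-y))$ yields
\[
\frac d{dy}\sqrt{\kl(\alpha\|y)}=\frac{y-\alpha}{2y(1-y)\sqrt{\kl(\alpha\|y)}}\ge\frac1{2\sqrt{y(1-y)}}\ge1 .
\]
Integrating from $x$ to $\beta$ gives $\sqrt{\kl(\alpha\|x)}\le\sqrt\delta-\eps$.
\end{proof}

\section{From Score Approximation to Optimal Distribution Approximation}

\begin{theorem}[Approximation with Cancellation of the Prior Mismatch]\label{thm:main}
Let $d\ge2$, let Assumptions~\ref{ass:model} and~\ref{ass:data} hold, and let $\delta=\KL(p_T\|\pi)\in[0,\infty]$. For all $\eps,\eta>0$ there is a network $s_\theta$ with
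\[
\boxed{\cE(\theta)<\eps\qquad\text{and}\qquad\KL(\mu\|\mu_\theta)<\Psi(\eps,\delta)+\eta .}
\]
In particular, $D(\eps)=0$ whenever $\eps\ge\min\{1/e,\sqrt{\delta/2}\}$. If $\delta<\infty$, both statements remain true with $\delta$ replaced by $\delta_*\le\delta$.
\end{theorem}

\begin{remark}[Interpretation and Comparison with Existing Work]
To compare with \cite[Theorem~1]{Truong}, apply Theorem~\ref{thm:main} with budget $\frac12g_{\min}^2\eps$ and use Lemma~\ref{lem:Psi}. The resulting network has $\|s_\theta-s\|_{L^2}^2<\eps$, as in \cite{Truong}, and
\[
\KL(\mu\|\mu_\theta)<\bigl(\sqrt\delta-\tfrac12g_{\min}^2\eps\bigr)_+^2+\eta
\qquad\text{in place of}\qquad
\delta+\tfrac12g_{\max}^2\eps .
\]
For $0<\delta<\infty$ and small $\eta$, the new bound is strictly below $\delta$. The bound $\Psi(\eps,\infty)$ and the threshold $1/e$ do not depend on the data, the prior, the horizon or the dimension $d\ge2$. The version with $\delta_*$ also includes all the contraction that the exact reverse dynamics provide.

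Like the theorem of \cite{Truong}, this is an existence statement. It does not describe the networks selected by score matching. Indeed, when $\delta<\infty$, Proposition~\ref{prop:floor} shows that driving the score error to zero drives the divergence to $\delta_*$.
\end{remark}

\begin{proof}
Put $\bar\delta=\delta_*$ if $\delta<\infty$, and $\bar\delta=\infty$ otherwise. By Lemma~\ref{lem:Psi}, it suffices to prove that $D(\eps)\le\Psi(\eps,\bar\delta)$. Fix $\kappa\in(0,\eps/3)$.

There are a network $\theta_0$ with $\cE(\theta_0)<\kappa$ and a time $r_0\in(0,T)$ such that the marginal $q$ of $Q_{\theta_0}$ at time $r_0$ satisfies
\[
\KL(P_{r_0}\|q)\le\bar\delta+\kappa .
\]
For $\delta<\infty$ this follows from Hornik's theorem and Proposition~\ref{prop:floor}. For $\delta=\infty$ the displayed condition is vacuous. By Lemma~\ref{lem:density}, both $p=P_{r_0}$ and $q$ have densities that are positive almost everywhere. Proposition~\ref{prop:clip} gives a density $\nu$ with
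\[
\int p\,\log^+\frac q\nu\le\eps-3\kappa,
\qquad
\KL(p\|\nu)\le\Psi(\eps-3\kappa,\bar\delta+\kappa)<\infty .
\]

By \eqref{eq:short}, choose $r_1\in(r_0,T)$ with $\cE_{[r_0,r_1]}(0)<\kappa$, and put $v=\int_{r_0}^{r_1}G^2$. Lemma~\ref{lem:entropy} with drift zero and data processing give
\begin{equation}\label{eq:smooth}
\KL(P_{r_1}\|\nu*\gamma_v)\le\KL(p\|\nu)+\kappa .
\end{equation}

Take $\tau_n$, $b_n$ and $\nu_n$ from Proposition~\ref{prop:move}. For large $n$, consider the admissible drift that equals $b_{\theta_0}$ before $r_0$, equals $b_n$ on $[r_0,r_0+\tau_n]$, and vanishes on $(r_0+\tau_n,r_1]$. Its cost on $[0,r_1]$ is at most
\[
\kappa+(\eps-3\kappa+o(1))+\kappa<\eps .
\]
Started from $\pi$, it produces at time $r_1$ the law $\nu_n*\gamma_{v_n}$, where $v_n\to v>0$.

Since $\nu_n\to\nu$ weakly, $\nu_n*\gamma_{v_n}\to\nu*\gamma_v$ pointwise. By tightness, some fixed ball has mass at least $1/2$ under every $\nu_n$. Hence, uniformly for large $n$,
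\[
\bigl|\log(\nu_n*\gamma_{v_n})(x)\bigr|\le C(1+\|x\|^2).
\]
The law $P_{r_1}$ has a finite second moment, so dominated convergence gives
\[
\KL(P_{r_1}\|\nu_n*\gamma_{v_n})\to\KL(P_{r_1}\|\nu*\gamma_v).
\]
Proposition~\ref{prop:network} and \eqref{eq:smooth} now yield
\[
D(\eps)\le\Psi(\eps-3\kappa,\bar\delta+\kappa)+\kappa .
\]
Let $\kappa\to0$ and use the upper semicontinuity of $\Psi$.
\end{proof}

We next show that the bound cannot be improved and that the restriction $d\ge2$ is needed.

\begin{theorem}[Optimality]\label{thm:lower}
Let $f(x,t)=-x$ and $g=\sqrt2$. Fix $\eps>0$ and $\delta_0\in(0,\infty]$. The suprema below run over problems that satisfy Assumptions~\ref{ass:model} and~\ref{ass:data} and $\KL(p_T\|\pi)\le\delta_0$.
\begin{enumerate}
\item[(a)] For $d\ge2$ and each fixed $T>0$,
\[
\boxed{\sup_{\mu,\pi}D(\eps)=\Psi(\eps,\delta_0).}
\]
If $\delta_0=\infty$, the same holds with the prior fixed to $\pi=\gamma$.
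\item[(b)] With the prior fixed to $\pi=\gamma$,
\[
\boxed{\sup_{\mu,T}D(\eps)=
\begin{cases}
\Psi(\eps,\delta_0),&d\ge2,\\
\delta_0,&d=1.
\end{cases}}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By (a) and Lemma~\ref{lem:Psi}, the constant $1/e$ is sharp for the standard model with Gaussian prior, at every horizon. The examples for (a) are mixtures of two Gaussians with equal covariances, whose scores are globally Lipschitz. So restoring the Lipschitz hypothesis of \cite{Truong} would not improve the bound.
\end{remark}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:floor}. We prove the lower bounds.

\medskip\noindent\emph{Step 1: the cost of leaving a set.}
Let $\cE(\theta)<\eps$. For a set $A$ with $p_T(A)>0$, put
\[
\kappa(A)=P(Y_T\in A\mid Y_0\in A),\qquad y(A)=Q'_\theta(Y_T\in A\mid Y_0\in A).
\]
The measures $P$ and $Q'_\theta$ have the same initial law. For disjoint sets $A_1,\dots,A_J$, \eqref{eq:path} and data processing therefore give
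\[
\sum_jp_T(A_j)\,\kl\bigl(\kappa(A_j)\,\|\,y(A_j)\bigr)\le\eps .
\]
Now $\kl(\kappa\|y)\ge\kappa\log(1/y)-H_2(\kappa)$, where $H_2$ is the binary entropy. So along any sequence of problems with $J$ fixed and all $\kappa(A_j)\to1$,
\begin{equation}\label{eq:stay}
\sum_{j=1}^Jp_T(A_j)\log\frac1{y(A_j)}\le\eps+o(1),
\end{equation}
uniformly over networks with $\cE(\theta)<\eps$.

\medskip\noindent\emph{Step 2: a criterion.}
Fix a pair $(\alpha,\beta)$ that is feasible for $\Psi(\eps,\delta_0)$ and has $\beta e^{-\eps/\alpha}>\alpha$. If there is none, the bound $D(\eps)\ge\Psi(\eps,\delta_0)=0$ is trivial. Suppose that a sequence of problems and sets $A$ satisfies
\begin{equation}\label{eq:criterion}
p_T(A)\to\alpha,\qquad\mu(A)\to\alpha,\qquad\kappa(A)\to1,\qquad
\int_A\Bigl(\frac\beta\alpha\,p_T-\pi\Bigr)_+\to0 .
\end{equation}
By \eqref{eq:stay}, $y(A)\ge e^{-\eps/\alpha}-o(1)$. Since $Q_\theta$ and $Q'_\theta$ have the same transition kernel,
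\[
\mu_\theta(A)\ge\frac\beta\alpha\,p_T(A)\,y(A)-o(1)\ge\beta e^{-\eps/\alpha}-o(1).
\]
Data processing gives $\KL(\mu\|\mu_\theta)\ge\kl(\mu(A)\|\mu_\theta(A))$. Hence
\[
\liminf D(\eps)\ge\kl(\alpha\|\beta e^{-\eps/\alpha}).
\]

\medskip\noindent\emph{Step 3: proof of (a).}
Let $L\to\infty$, and take
\[
\mu=\alpha\gamma+(1-\alpha)\,\mathcal N(e^TL\,\mathbf e_1,I),\qquad
\pi=\beta\gamma+(1-\beta)\,\mathcal N(L\,\mathbf e_1,I),\qquad
A=\{x_1<L/2\},
\]
where $\mathbf e_1$ is the first coordinate vector. Then $p_T=\alpha\gamma+(1-\alpha)\mathcal N(L\mathbf e_1,I)$, so $\KL(p_T\|\pi)\le\kl(\alpha\|\beta)\le\delta_0$ by data processing.

With probability tending to one, $X_0$ and $X_T$ both lie in $A$ under the first mixture component, and both lie outside $A$ under the second. This gives all four limits in \eqref{eq:criterion}. Taking the supremum over $(\alpha,\beta)$ proves the formula. If $\delta_0=\infty$, we may take $\beta=1$, because the objective in \eqref{eq:Psi} is nondecreasing in $\beta$. Then $\pi=\gamma$.

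\medskip\noindent\emph{Step 4: proof of (b) for $d\ge2$.}
By continuity we may assume that $\beta<1$. Let $A$ be a half-space with $\gamma(A)=\beta$, and let
\[
\frac{d\mu}{d\gamma}=\frac\alpha\beta\,\mathbf 1_A+\frac{1-\alpha}{1-\beta}\,\mathbf 1_{A^c}.
\]
Then $\KL(p_T\|\gamma)\le\KL(\mu\|\gamma)=\kl(\alpha\|\beta)\le\delta_0$, and Assumption~\ref{ass:data} holds by Example~\ref{ex:OU}. As $T\to0$, we have $p_T\to\mu$ in $L^1$ and $X_T\to X_0$ almost surely. Since $\mu(\partial A)=0$, \eqref{eq:criterion} follows.

\medskip\noindent\emph{Step 5: proof of (b) for $d=1$.}
It suffices to treat finite $\delta_0$. Take $\mu=\mathcal N(\sqrt{2\delta_0},1)$, so that $\KL(p_T\|\gamma)\le\KL(\mu\|\gamma)=\delta_0$. Let $T_n\to0$, and let $\theta_n$ be any networks with $\cE(\theta_n)<\eps$ for the horizon $T_n$. Write $K_n(x,\cdot)$ for the law of the sampler's output when it starts at $x$. We claim that $K_n(x,\cdot)$ converges weakly to the point mass at $x$, for every $x$.

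Fix $x$, a length $\ell>0$ and an integer $J$. Split $(x,x+\ell]$ into intervals $A_1,\dots,A_J$ of equal length, and let $U=(x+\ell,\infty)$. We have $\kappa(A_j)\to1$ and $p_{T_n}(A_j)\to\mu(A_j)\ge c/J$, where $c>0$ does not depend on $J$. By \eqref{eq:stay} and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:many}
\liminf_{n\to\infty}\sum_{j=1}^Jy(A_j)\ge Je^{-\eps/c}.
\end{equation}

Run two independent copies of the sampler, one from $x$ and one from a point $z\in A_j$. If the first ends in $U$ and the second in $A_j$, their order is reversed, so they have met. By the strong Markov property, exchanging the two paths after their first meeting preserves their joint law. Therefore
\[
K_n(x,U)\,K_n(z,A_j)\le K_n(x,A_j)\,K_n(z,U)\le K_n(x,A_j).
\]
Average over $z\sim p_{T_n}(\cdot\mid A_j)$ and sum over $j$ to get $K_n(x,U)\sum_jy(A_j)\le1$. By \eqref{eq:many},
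\[
\limsup_nK_n(x,U)\le e^{\eps/c}/J .
\]
Since $J$ is arbitrary, $K_n(x,U)\to0$. The same argument applies to $(-\infty,x-\ell)$, which proves the claim.

It follows that $\mu_{\theta_n}\to\gamma$ weakly. Lower semicontinuity gives
\[
\liminf_n\KL(\mu\|\mu_{\theta_n})\ge\KL(\mu\|\gamma)=\delta_0 .
\]
The networks $\theta_n$ were arbitrary, so $\liminf_{T\to0}D(\eps)\ge\delta_0$.
\end{proof}

\section{Extensions and Future Directions}

Theorems~\ref{thm:main} and~\ref{thm:lower} identify the best guarantee that depends only on the score error and the prior mismatch. They leave three questions open.

\subsection{Individual Data Distributions}

For a fixed problem with $d\ge2$ and $\delta<\infty$, we know that $D(\eps)\to\delta_*$ as $\eps\to0$, and that $D(\eps)=0$ for $\eps\ge\min\{1/e,\sqrt{\delta_*/2}\}$. In between, our bound is sharp only in the worst case. For a particular $\mu$, a smooth correction of the drift may be cheaper than relocation. We have also not determined the worst case when the prior is Gaussian and both $T$ and a finite $\delta$ are fixed.

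\subsection{Network Size}

Hornik's theorem gives no bound on width or weights, and the drifts of Proposition~\ref{prop:move} have large Lipschitz constants. How does the trade-off change when the size of the network is limited?

\subsection{Discrete-Time Samplers}

The transport stage works on very short time scales. It remains to find how many steps a discretized sampler needs in order to approach $\Psi(\eps,\delta)$.

\end{document}
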